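\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Examples}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title[Spiking neurons with square summable random weights]{Infinite systems of spiking neurons with square summable random weights: existence, uniqueness in law and loss of strong solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Galves--L\"ocherbach model with infinitely many neurons, real membrane potentials, a smooth drift, and smooth spiking rates bounded above and away from zero. The synaptic weights are independent random variables, fixed for all time. We show that the finite networks converge in law to an infinite one when the truncated means and second moments of the incoming weights are uniformly summable. Every neuron may then receive infinite excitation and infinite inhibition. For translation invariant networks on $\Z^d$ this condition is necessary and sufficient for the existence of a translation invariant solution, and that solution is unique in law. For symmetric weights of finite variance and of order $|i-j|^{-\alpha}$ there are two thresholds. If $\alpha\le d/2$ there is no solution. If $\alpha\ge d$ the solution is a function of the weights and the driving Poisson noise. If $d/2<\alpha<d$ and the rate has a positive derivative, it is not: the best prediction of a spike train on $[0,t]$ from the weights and the noise fails with probability of order $t^{d/(d-\alpha)}$ as $t\to0$.
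\end{abstract}

\maketitle

\section{Introduction}

We study infinite networks in which all neurons are active and each of them may be connected to all the others. The state of a neuron is its membrane potential. Neuron $j$ spikes at rate $\phi_j(x)$ when its potential is $x$. The spike resets this potential to zero and adds the synaptic weight $W_{ji}$ to the potential of every other neuron $i$. The synapse is excitatory if $W_{ji}>0$ and inhibitory if $W_{ji}<0$. Between spikes the potentials follow a drift.

This is the continuous time form of the model of Galves and L\"ocherbach \cite{GL}, who work under the Property of Uniform Summability (PUS)
\begin{equation}\label{PUS}
\sup_i\sum_j|W_{ji}|<\infty .
\end{equation}
Hodara and L\"ocherbach \cite{HL} give graphical constructions in continuous time under stronger conditions of the same type. Delattre, Fournier and Hoffmann \cite{DFH} prove pathwise existence and uniqueness for infinite Hawkes networks under weighted absolute summability. These arguments bound the effect of a synapse by its absolute value, and they produce the spike trains as a function of the driving noise.

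Papageorgiou \cite{P1} asked how far one can go beyond \eqref{PUS} when inhibition is allowed to cancel excitation; see also \cite{P2,P3}. He obtains Lyapunov bounds on the number of spikes. The bounds for the whole network assume $\sum_i\phi_i(0)<\infty$, and they give finitely many spikes in total in a bounded time interval. This leaves open the case in which all neurons spike at rates of order one and $\sum_j|W_{ji}|=\infty$. A neuron may then receive infinite excitation and infinite inhibition in every time interval, and its potential can only exist through their cancellation. Such a cancellation is the basis of the theory of balanced cortical networks \cite{VS}. It has been treated rigorously in mean-field limits, for instance in \cite{ELL}, where centred weights are drawn afresh at each spike and tend to zero with the size of the network.

Our aim is to find out when the cancellation defines an infinite network with fixed weights. We take the weights to be independent random variables. We assume that the potentials are real valued, that the drifts and rates have bounded first and second derivatives, and that the rates are bounded above and away from zero. We prove three results.

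First, the finite networks converge in law to an infinite one if \eqref{PUS} is replaced by a uniform form of Kolmogorov's three series condition (Theorem \ref{thm1}). For symmetric weights the condition is
\[
\sup_i\sum_j\E\big[W_{ji}^2\wedge1\big]<\infty .
\]
No smallness of the interaction is needed, and the initial potentials are arbitrary deterministic numbers.

Second, the condition is exact. A translation invariant network on $\Z^d$ has a translation invariant solution if and only if the condition holds, and this solution is unique in law (Theorem \ref{thm2}).

Third, beyond \eqref{PUS} the solution can be of a new kind (Theorem \ref{thm3}). Take symmetric weights of finite variance and of order $|i-j|^{-\alpha}$, and a rate with positive derivative. For $\alpha\ge d$ the spike trains are determined by the weights and the Poisson noise. For $d/2<\alpha<d$ their law is determined but the spike trains are not, and the error of the best prediction on $[0,t]$ is of order $t^{d/(d-\alpha)}$ for small $t$. In this range the solution cannot be built by any pathwise construction from the driving Poisson measures.

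Several of the ideas have precedents. Square summability is the natural condition for long-range spin glasses in equilibrium \cite{KS,FZ}. Averaging the law of a dynamics over asymmetric couplings, one neuron at a time, is the method of Ben Arous and Guionnet \cite{BG} for mean-field diffusions; see \cite{DLZ} for non-Gaussian couplings. Here we use it to turn a system with non-summable interactions into a system with memory and summable interactions. The passage from entropy to coupling follows Marton \cite{Ma}. Theorem \ref{thm3} is a rigorous spatial counterpart of the infinite Lyapunov exponent found by mean-field calculations for binary neurons in \cite{VS,KKDH}. There two copies driven by the same noise separate like $t^2$, and our exponent tends to $2$ as $\alpha\downarrow d/2$. The lower bound uses a descent through scales, as in long-range first-passage percolation \cite{CD}. Limits that keep more randomness than their driving noise are known for rough stochastic flows \cite{LR}.

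Our results concern bounded time intervals, so we do not address the uniqueness of the invariant measure, which is the second subject of \cite{P1}. The independence of the weights also leaves out non-summable networks in which all synapses of a neuron share one sign.

Section \ref{s2} presents the model. We prove existence in Subsection \ref{s21} and uniqueness in law in Subsection \ref{s22}. Strong solutions are studied in Subsection \ref{s23}.

\section{Well-posedness of the infinite network}\label{s2}

Let $I$ be a countable set of neurons. Let $N=(N^i)_{i\in I}$ be independent Poisson random measures on $(0,\infty)\times[0,1]$ with intensity $ds\,du$. The weights $W=(W_{ji})$ are independent real random variables, independent of $N$, with $W_{ii}=0$. We write $W_{\cdot i}=(W_{ji})_j$ for the weights received by $i$. For deterministic initial potentials $x^i\in\R$ we consider
\begin{align}
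X^i_t&=x^i-\int_0^tg_i(X^i_s)\,ds-\int_{(0,t]}X^i_{s-}\,dZ^i_s+Y^i_t,\qquad Y^i_t=\sum_{j}W_{ji}Z^j_t,\label{eqX}\\
Z^i_t&=\int_{(0,t]\times[0,1]}\1\{u\le\phi_i(X^i_{s-})\}\,N^i(ds,du).\label{eqZ}
\end{align}
Thus $Z^i$ is the spike train of neuron $i$ and $Y^i$ is its input. The potentials are not truncated at zero. The following condition is in force throughout.

\begin{itemize}
\item \underline{Condition (R):} The functions $g_i,\phi_i$ belong to $C^2(\R)$, their first and second derivatives are bounded uniformly in $i$, and $\delta\le\phi_i\le1-\delta$ for some $\delta>0$.
\end{itemize}
Rates that are uniformly bounded above and away from zero are brought to this form by a change of the unit of time.

For finite $A\subset I$ put $Y^{i,A}=\sum_{j\in A}W_{ji}Z^j$. A limit as $A\uparrow I$ means a limit along the net of deterministic finite subsets of $I$. A \emph{solution} is a family $(W,N,X,Z)$ on some filtered probability space such that:
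\begin{itemize}
\item $W$ is $\mathcal F_0$-measurable and $N$ is a Poisson measure for the filtration $(\mathcal F_t)$;
\item $X$ and $Z$ are adapted and c\`adl\`ag, and they satisfy \eqref{eqX} and \eqref{eqZ};
\item $Y^{i,A}\to Y^i$ in probability as $A\uparrow I$, uniformly on bounded time intervals.
\end{itemize}
The last requirement says that the input does not depend on the labelling of the neurons. Along a suitable deterministic sequence of sets the convergence is almost sure. So conditioning on $W$ gives a solution with fixed weights, for almost every $W$. A solution is \emph{strong} if, for every $t$, $Z|_{[0,t]}$ is almost surely a function of $W$ and $N|_{[0,t]}$.

For finite $\Lambda\subset I$, the \emph{finite network} $Z^\Lambda=(Z^{i,\Lambda})_i$ is obtained by keeping the neurons outside $\Lambda$ silent. It is a function of $(W,N)$.

We call an atom $(s,u)$ of $N^i$ a \emph{candidate} of $i$, with time $s$ and mark $u$. Its \emph{decision} is $1$ if it is a spike and $0$ otherwise. We denote by $\tau$ the family of all candidate times. Given a horizon $T$, we write $M_i$ for the number of candidates of $i$ in $[0,T]$. Constants $c,C$ may change from line to line. They may depend on $T$ and on the parameters of the model, but not on the finite sets or on the neuron.

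We will use two properties of \eqref{eqX}, regarded as an equation for $X^i$ with $Z^i$ and $Y^i$ given. Let $t\le T$, and let $r$ be the last spike of $i$ before $t$, with $r=0$ if there is none. If the input is changed by $\Delta$, Gronwall's inequality shows that the new potential $\tilde X^i$ satisfies
\begin{equation}\label{gron}
|X^i_{t-}-\tilde X^i_{t-}|\le C\Big(|\Delta_{t-}|+|\Delta_r|+\int_0^t|\Delta_s|\,ds\Big).
\end{equation}
If all spike trains are held fixed and only the weight $w=W_{ji}$ varies, then
\begin{equation}\label{der}
\partial_wX^i_{t-}=\int_{(r,t)}\exp\Big(-\int_s^tg_i'(X^i_v)\,dv\Big)\,dZ^j_s .
\end{equation}
In particular $|\partial_wX^i_{t-}|\le CZ^j_T$ and $|\partial^2_wX^i_{t-}|\le C(Z^j_T)^2$.

\subsection{Existence}\label{s21}
Put $\bar W_{ji}=W_{ji}\1\{|W_{ji}|\le1\}$ and
\[
b_{ji}=|\E\bar W_{ji}|+\E\big[W_{ji}^2\wedge1\big].
\]
The assumption that replaces the PUS is the following.
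\begin{itemize}
\item \underline{Condition (S):} $\ \|b\|:=\sup_i\sum_jb_{ji}<\infty$.
\end{itemize}

\begin{example}\label{ex1}
\underline{Example 1:} For deterministic weights, (S) says that $\sup_i\sum_j(|W_{ji}|\wedge1)<\infty$. This follows from \eqref{PUS}. It also holds for weights of any size if the in-degrees are bounded, as for the weights in the first example of \cite{P1}.

\underline{Example 2:} Let neuron $i$ receive $K_i$ synapses with weights $\pm K_i^{-1/2}$ and fair independent signs. Then $\sum_jb_{ji}=1$, whereas $\sum_j|W_{ji}|=\sqrt{K_i}$ may be unbounded.

\underline{Example 3:} Let $I=\Z^d$ and $W_{ji}=\kappa|i-j|^{-\alpha}\xi_{ji}$ for $j\ne i$, where $\kappa,\alpha>0$ and the $\xi_{ji}$ are i.i.d., symmetric and of variance one. Then $b_{ji}\sim\kappa^2|i-j|^{-2\alpha}$ at large distances, so (S) holds exactly when $\alpha>d/2$. If $\alpha\le d$, the positive and the negative weights received by each neuron both have an infinite sum, almost surely.
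\end{example}

We call a bounded measurable function of $(W,N,Z)$ \emph{local} if it depends on $Z$ only through finitely many spike trains on a bounded time interval. Its dependence on $(W,N)$ is unrestricted.

\begin{theorem}\label{thm1}
Assume (R) and (S). For every deterministic initial condition there is a solution such that, for every local $H$,
\begin{equation}\label{stable}
\lim_{\Lambda\uparrow I}\E H(W,N,Z^\Lambda)=\E H(W,N,Z).
\end{equation}
Moreover, if $f$ is a local function of $Z$ alone, then $\E[f(Z^\Lambda)\mid W]\to\E[f(Z)\mid W]$ in $L^2$.
\end{theorem}

The proof uses three lemmas. The first controls the input from distant neurons. The difficulty is that the spike trains depend on the weights by which they are multiplied, and we remove this dependence as follows.

To \emph{clamp} neuron $i$ to a finite set of times $z$ is to replace \eqref{eqZ}, for this neuron only, by the counting function of $z$. We write $\E^z$ for expectations in the clamped network. If $z$ is deterministic, the spike trains of a clamped finite network are independent of $(W_{\cdot i},N^i)$. On $[0,T]$, the original finite network coincides with one of the $2^{M_i}$ networks in which $i$ is clamped to a subset of its own candidate times. We sum over these subsets and condition on $N^i$. This gives
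\begin{equation}\label{clamp}
\E[h(M_i)\Psi]\le\E\big[h(M_i)2^{M_i}\big]\,\sup_z\E^z\Psi
\end{equation}
for any $h\ge0$ and any function $\Psi\ge0$ of the weights and of the spike trains on $[0,T]$.

\begin{lemma}\label{tail}
Assume (S). In every finite network, for every $i$ and every finite $A$,
\[
\E\Big[1\wedge\sup_{t\le T}|Y^{i,A}_t|^2\Big]\le C\sum_{j\in A}b_{ji}.
\]
\end{lemma}

\begin{proof}
By \eqref{clamp} we may assume that $i$ is clamped. Replacing the $W_{ji}$ by $\bar W_{ji}$ costs at most $\sum_{j\in A}\Pp(|W_{ji}|>1)\le\sum_{j\in A}b_{ji}$. For $j\neq i$ write $Z^j_t=\tilde Z^j_t+\int_0^t\lambda^j_s\,ds$, where $0\le\lambda^j\le1$ and the $\tilde Z^j$ are orthogonal martingales. All these processes are independent of $W_{\cdot i}$. By Doob's inequality,
\[
\E\sup_{t\le T}\Big|\sum_{j\in A}\bar W_{ji}\tilde Z^j_t\Big|^2\le4T\sum_{j\in A}\E\bar W_{ji}^2 .
\]
For each $s$ we also have
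\[
\E\Big|\sum_{j\in A}\bar W_{ji}\lambda^j_s\Big|^2\le\sum_{j\in A}\E\bar W_{ji}^2+\Big(\sum_{j\in A}|\E\bar W_{ji}|\Big)^2\le(1+\|b\|)\sum_{j\in A}b_{ji}.
\]
The Cauchy--Schwarz inequality in $s$ completes the proof.
\end{proof}

We next average over the weights. In order to keep information about the law given $W$, we do this for two copies at once. The \emph{double network} $(\Lambda_1,\Lambda_2)$ consists of the finite networks on $\Lambda_1$ and $\Lambda_2$, with the same weights and with independent Poisson measures. Let $m_i$ be the total number of atoms of the two measures at site $i$ in $[0,T]$. The $m_i$ are i.i.d.\ Poisson variables with mean $2T$.

Fix the candidate times. List the candidates of the double network in $[0,T]$ in chronological order as $\ell=1,\dots,L$, and let $i(\ell)$ be the site of candidate $\ell$. For a sequence of decisions $s\in\{0,1\}^L$, let $p_\ell(s)$ be the value of $\phi_{i(\ell)}$ at the potential just before candidate $\ell$, in the copy to which it belongs. It depends only on $s_1,\dots,s_{\ell-1}$ and on $W_{\cdot i(\ell)}$.

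Let $q$ be the law of the decisions given the candidate times alone, and put $q_\ell(s)=q(s_\ell=1\mid s_1,\dots,s_{\ell-1})$. Given $W$, the probability of $s_1,\dots,s_{\ell-1}$ is a product over candidates. The factors that belong to different sites are independent. Hence, with $i=i(\ell)$ and with $\E_i$ the expectation over $W_{\cdot i}$,
\begin{equation}\label{bayes}
q_\ell(s)=\frac{\E_i[p_\ell(s)\,\Pi_\ell(s)]}{\E_i[\Pi_\ell(s)]},\qquad
\Pi_\ell(s)=\prod_{k<\ell:\ i(k)=i}p_k(s)^{s_k}(1-p_k(s))^{1-s_k}.
\end{equation}
In this averaged system the influence of $j$ on $i$ is of order $b_{ji}$.

\begin{lemma}\label{infl}
There is a constant $K\geq1$ with the following property. Suppose that the decisions $s$ and $s'$ agree at site $i=i(\ell)$ before $\ell$, and let $D$ be the set of sites at which they differ before $\ell$. Then
\[
|q_\ell(s)-q_\ell(s')|\le\sum_{j\in D}K^{m_i+m_j}b_{ji}.
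\]
\end{lemma}

\begin{proof}
We change one site at a time. It is enough to compare $s$ with the sequence $s^0$ in which all decisions at one site $j\ne i$ are set to zero.

Let $h(w)$ be either $\Pi_\ell(s)$ or $p_\ell(s)\Pi_\ell(s)$, as a function of $w=W_{ji}$ with the other weights fixed. The same quantity for $s^0$ equals $h(0)$. The function $h$ is a product of at most $m_i$ factors with values in $[0,1]$. By (R) and \eqref{der}, both $|h'|$ and $|h''|$ are at most $Cm_i^2m_j^2$. Integrating over $W_{ji}$ and using Taylor's formula, we get
\[
|\E h(W_{ji})-h(0)|\le\Pp(|W_{ji}|>1)+|h'(0)|\,|\E\bar W_{ji}|+\tfrac12\|h''\|_\infty\E\bar W_{ji}^2\le C(1+m_i^2m_j^2)\,b_{ji}.
\]
This bounds the change in the numerator and in the denominator of \eqref{bayes}. The denominator is at least $\delta^{m_i}$, and $m_i\ge1$. The claim follows for $K$ large.
\end{proof}

The last lemma says that the averaged system is stable under errors in its conditional probabilities. We write $\|Q-q\|_A$ for the total variation distance between the laws, under $Q$ and $q$, of the decisions at the sites of $A$.

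\begin{lemma}\label{stab}
Assume (S), and consider the double network $(\Lambda,\Lambda)$. Let $Q$ be a random probability measure on $\{0,1\}^L$, which may depend on the candidate times and on further randomness. Let $Q_\ell(s)=Q(s_\ell=1\mid s_1,\dots,s_{\ell-1})$ and
\[
\varepsilon_j=\sum_{\ell:\ i(\ell)=j}\int|Q_\ell-q_\ell|\,dQ .
\]
Then, for $A\subset\Lambda$,
\[
\E\|Q-q\|_A\le\sum_{i\in A}\sum_{j\in\Lambda}G_{ji}\,(\E\varepsilon_j)^{1/2},\qquad\text{where}\quad G=\sum_{n\ge0}\frac{C^{n+1}}{\sqrt{n!}}\,b^n
\]
and $b^n$ is the matrix power. The matrix $G$ satisfies $\sup_i\sum_jG_{ji}<\infty$.
\end{lemma}

\begin{proof}
Fix $Q$ and the candidate times. Generate $S$ with law $Q$ and $S'$ with law $q$ one decision at a time, using a common uniform variable at each step. Suppose that there is no disagreement at site $i=i(\ell)$ before step $\ell$, and let $D$ be the set of sites with an earlier disagreement. By Lemma \ref{infl}, the conditional probability of a disagreement at step $\ell$ is at most
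\begin{equation}\label{labels}
|Q_\ell(S)-q_\ell(S)|+\sum_{j\in D}K^{m_i+m_j}b_{ji}.
\end{equation}
If it occurs, give site $i$ a random label, either ``source'' or an element $j$ of $D$, with probabilities proportional to the terms of \eqref{labels}. Given the past, the probability that a particular label is assigned at step $\ell$ is then at most the corresponding term.

Start from a site $i$ with a disagreement and follow the labels backwards. We obtain \emph{distinct} sites $i_0,\dots,i_n=i$, labelled in this order in time, such that $i_0$ is a source and $i_k$ has label $i_{k-1}$. Let $\nu$ be the number of sequences $\ell_1<\dots<\ell_n$ with $i(\ell_k)=i_k$, and let $\nu=1$ if $n=0$. The probability that $i_0$ is a source is at most $\varepsilon_{i_0}\wedge1$. By successive conditioning, the probability of this chain of sites is at most
\[
(\varepsilon_{i_0}\wedge1)\ \Xi\ \prod_{k=1}^nb_{i_{k-1}i_k},\qquad\Xi=\nu\,K^{2(m_{i_0}+\dots+m_{i_n})}.
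\]

We now average over the candidate times. We have $\nu\le m_{i_1}\cdots m_{i_n}$. Given the counts, the times are independent and uniform, so the conditional mean of $\nu$ is $m_{i_1}\cdots m_{i_n}/n!$. Since the sites are distinct, their counts are independent Poisson variables. Therefore $\E\Xi^2\le C^{2n+2}/n!$. By the Cauchy--Schwarz inequality,
\[
\E[(\varepsilon_{i_0}\wedge1)\,\Xi]\le(\E\varepsilon_{i_0})^{1/2}\,C^{n+1}/\sqrt{n!}.
\]
We sum over the chains that end in $A$. The last assertion follows from $\sum_j(b^n)_{ji}\le\|b\|^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Convergence given the weights.} Let $f$, with $0\le f\le1$, be a function of the candidate times and the spike trains of a finite set $A$ on $[0,T]$. Put $F_\Lambda=\E[f(\tau,Z^\Lambda)\mid W]$. Then $\E[F_{\Lambda_1}F_{\Lambda_2}]$ is the mean of the product of the two copies of $f$ in the double network $(\Lambda_1,\Lambda_2)$.

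Let $A\subset\Lambda\subset\Lambda_1\cap\Lambda_2$. Let $Q$ be the law, given the candidate times, of the decisions of this double network at the sites of $\Lambda$. We compare it with the law $q$ of the double network $(\Lambda,\Lambda)$. The probability $Q_\ell(s)$ is an average of the expression \eqref{bayes} over the extensions of $s$ to the sites outside $\Lambda$. The probability $q_\ell(s)$ is the same expression for the extension by zeros. Lemma \ref{infl} gives
\[
\E\varepsilon_j\le\sum_{k\notin\Lambda}\E\big[m_jK^{m_j+m_k}\big]\,b_{kj}\le C\sum_{k\notin\Lambda}b_{kj}.
\]
By Lemma \ref{stab},
\[
\big|\E[F_{\Lambda_1}F_{\Lambda_2}]-\E F_\Lambda^2\big|\le\eta(\Lambda):=C\sum_{i\in A}\sum_jG_{ji}\Big(\sum_{k\notin\Lambda}b_{kj}\Big)^{1/2}.
\]
By dominated convergence, $\eta(\Lambda)\to0$ as $\Lambda\uparrow I$. The same bound applies to the pairs $(\Lambda_1,\Lambda_1)$ and $(\Lambda_2,\Lambda_2)$. Hence $\E(F_{\Lambda_1}-F_{\Lambda_2})^2\le4\eta(\Lambda)$, and $F_\Lambda$ converges in $L^2$.

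\emph{The limiting spike trains.} Let $S^\Lambda\in\{0,1\}^{I\times\N}$ list the successive decisions of all neurons in the finite network. Let $E$ be a cylinder set. The previous step and a density argument show that $\Pp(S^\Lambda\in E\mid W,\tau)$ converges weakly in $L^2$. The limits form a consistent family, so they are the conditional law given $(W,\tau)$ of a random element $S$ of $\{0,1\}^{I\times\N}$. Let $Z$ be the spike trains defined by $\tau$ and $S$. Then \eqref{stable} holds for local functions of $(W,\tau,Z)$.

In particular the bound of Lemma \ref{tail} holds for $Z$. By (S), $Y^{i,A}$ is Cauchy in probability as $A\uparrow I$, uniformly on bounded intervals. Let $Y^i$ be its limit, and define $X^i$ by \eqref{eqX}.

\emph{The marks.} Consider a candidate with mark $U$, decision $S$ and spiking probability $p=\phi_i(X^i_{t-})$. Define its \emph{rescaled mark} $V$ by
\begin{equation}\label{marks}
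U=pV\quad\text{if }S=1,\qquad U=p+(1-p)V\quad\text{if }S=0.
\end{equation}
In a finite network the rescaled marks of the neurons of $\Lambda$ are i.i.d.\ uniform and independent of $(W,\tau,S^\Lambda)$. In the limit we take i.i.d.\ uniform variables $V$, independent of $(W,\tau,S)$, and we define the marks by \eqref{marks}. This defines $N$, and \eqref{eqZ} holds by construction.

Let $U^A$ be given by \eqref{marks} with $p$ computed from the input $Y^{i,A}$. It depends on finitely many spike trains. By \eqref{gron} and Lemma \ref{tail}, $U^A-U\to0$ in probability as $A\uparrow I$, both in the limit and uniformly over the finite networks that contain $i$. So \eqref{stable} holds for local $H$ that depend on finitely many marks and are uniformly Lipschitz in them. Taking $H$ independent of $Z$ shows that $(W,N)$ has the prescribed law. By density in $L^1$ of this law, \eqref{stable} extends to all local $H$.

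For every $\Lambda$, the restriction of $N$ to times after $t$ is independent of $(W,N|_{[0,t]},Z^\Lambda|_{[0,t]})$. By \eqref{stable} the same holds for $Z$. So we have a solution for the completed filtration generated by $(W,N,Z)$. Finally, \eqref{stable} identifies the $L^2$ limit of $F_\Lambda$ as $\E[f(\tau,Z)\mid W]$.
\end{proof}

\subsection{Uniqueness in law}\label{s22}
We now show that on the lattice the solution has an intrinsic characterization, and that (S) cannot be weakened.
\begin{itemize}
\item \underline{Condition (H):} $I=\Z^d$; the data $x^i$, $g_i=g$ and $\phi_i=\phi$ do not depend on $i$; and the law of $W_{ji}$ depends only on $j-i$.
\end{itemize}
We call a solution \emph{homogeneous} if the law of $(W,N,Z)$ is invariant under the translations of $\Z^d$.

\begin{theorem}\label{thm2}
Assume (R) and (H). A homogeneous solution exists if and only if (S) holds. In that case the law of $(W,N,Z)$ is the same for all homogeneous solutions. If $\sum_j\E[W_{j0}^2\wedge1]=\infty$, there is no solution, homogeneous or not.
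\end{theorem}

\begin{proof}
Under (S), the solution of Theorem \ref{thm1} is homogeneous, because the limit \eqref{stable} does not depend on how $\Lambda$ increases to $\Z^d$.

\emph{An entropy bound.} Consider any homogeneous solution and a cube $\Lambda$. Let $P_\Lambda$ be the joint law of $W$, $\tau$, and the decisions and rescaled marks of the candidates in $\Lambda\times[0,T]$. Let $R_\Lambda$ be the corresponding law for the finite network.

List these candidates in chronological order. Given $W$, $\tau$ and the whole past of the solution, the mark of candidate $\ell$ is uniform. So the pair $(S_\ell,V_\ell)$ has conditional law $\mathrm{Bernoulli}(p_\ell)\otimes\mathrm{Uniform}$, where $p_\ell$ is its spiking probability. Under $R_\Lambda$ the same holds with $p_\ell$ replaced by the value $p^\Lambda_\ell$ computed from the input $Y^{i,\Lambda}$. The relative entropy of two Bernoulli laws with parameters $p,p'\in[\delta,1-\delta]$ is at most $\delta^{-2}(p-p')^2$. The chain rule, convexity and \eqref{gron} give
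\[
\mathrm{Ent}(P_\Lambda\,|\,R_\Lambda)\le\delta^{-2}\,\E\sum_\ell(p_\ell-p_\ell^\Lambda)^2\le C\sum_{i\in\Lambda}\E\Big[M_i\Big(1\wedge\sup_{t\le T}|Y^i_t-Y^{i,\Lambda}_t|\Big)\Big].
\]
By homogeneity and the definition of a solution, the $i$th term tends to zero as the distance from $i$ to $\Lambda^c$ grows. Hence
\begin{equation}\label{ent}
\mathrm{Ent}(P_\Lambda\,|\,R_\Lambda)=o(|\Lambda|).
\end{equation}

\emph{Uniqueness.} Assume (S) and take two homogeneous solutions. Realize them with the same $W$, and conditionally independent given $W$. Their joint law is translation invariant. Its relative entropy in $\Lambda$ with respect to the double network $(\Lambda,\Lambda)$ is the sum of two terms \eqref{ent}. Forgetting $W$ does not increase it.

Let $Q$ be the conditional law of the decisions of both solutions in $\Lambda\times[0,T]$, given the candidate times and the rescaled marks in $\Lambda\times[0,T]$. For the double network this conditional law is $q$. By the chain rule, $\E\,\mathrm{Ent}(Q\,|\,q)=o(|\Lambda|)$. The chain rule again and Pinsker's inequality give
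\[
\E\sum_\ell\int(Q_\ell-q_\ell)^2\,dQ=o(|\Lambda|).
\]
Since $\E L=2T|\Lambda|$, two applications of the Cauchy--Schwarz inequality yield $\sum_{j\in\Lambda}(\E\varepsilon_j)^{1/2}=o(|\Lambda|)$. Under (H), $G_{ji}$ depends only on $j-i$, so it is also summable in $i$. By Lemma \ref{stab}, for every finite $A$,
\begin{equation}\label{dbar}
\sum_{k:\ k+A\subset\Lambda}\E\|Q-q\|_{k+A}=o(|\Lambda|).
\end{equation}

Let $f$ be a bounded function of the times, decisions and rescaled marks in $A\times[0,T]$, and let $f_k$ be its translate by $k$. We indicate the two copies by superscripts and put $F^a=\E[f^a\mid W]$ for $a=1,2$. By homogeneity, $\E[F^1F^2]=\E[f^1_kf^2_k]$ for every $k$. The times and rescaled marks have the same joint law for the two solutions as for the double network. So \eqref{dbar} gives
\[
\E[F^1F^2]=\lim_{|\Lambda|\to\infty}\frac1{|\Lambda|}\sum_{k:\ k+A\subset\Lambda}\E^{(\Lambda,\Lambda)}[f^1_kf^2_k],
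\]
where $\E^{(\Lambda,\Lambda)}$ refers to the double network. The right side does not depend on the two solutions. We may therefore apply the formula to two copies of the first solution, and to two copies of the second. It follows that $\E(F^1-F^2)^2=0$. Thus $(W,\tau,S,V)$ has the same law for both solutions. These variables determine $Z$, $Y$, $X$ and, by \eqref{marks}, $N$.

\emph{Necessity of square summability.} We use the following classical fact \cite[Theorem 4.17]{Ka}. For independent symmetric variables $\eta_n$, one has $\sum\eta_n^2<\infty$ almost surely if and only if $\sum\E[\eta_n^2\wedge1]<\infty$, and otherwise $|\eta_1+\dots+\eta_n|\to\infty$ in probability.

Consider any solution, and enumerate $\Z^d$. By definition, $Y_1^{0,A}\to0$ in probability whenever the finite set $A$ moves off to infinity. Let $(\sigma_j)$ be independent fair signs, independent of the solution. Separating the two signs, we see that $\sum_j\sigma_jW_{j0}Z^j_1$ converges in probability. Conditioning on the solution gives $\sum_j(W_{j0}Z^j_1)^2<\infty$ almost surely.

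Let $\beta_j$ be the indicator that $N^j$ has an atom in $(0,1]\times[0,\delta]$. Then $Z^j_1\ge\beta_j$. The $\beta_j$ are i.i.d., have positive mean, and are independent of $W$. The classical fact, applied to $\sigma_j\beta_jW_{j0}$, gives
\begin{equation}\label{sq}
\sum_j\E[W_{j0}^2\wedge1]<\infty .
\end{equation}

\emph{Necessity of summable means.} Suppose now that the solution is homogeneous. Each $Z^j_1$ is a nonnegative integer with mean at most one, so its entropy is at most $\log4$. Write $\mathcal I$ for mutual information. Since the $W_{\cdot i}$ are independent,
\[
\sum_{i\in\Lambda}\mathcal I\big(W_{\cdot i};(Z^j_1)_{j\in\Lambda}\big)\le\mathcal I\big(W;(Z^j_1)_{j\in\Lambda}\big)\le|\Lambda|\log4 .
\]
Taking large cubes and using homogeneity, we get $\mathcal I(W_{\cdot0};(Z^j_1)_{j\in A})\le\log4$ for every finite $A$. Let $\Pp_0$ be the product of the laws of $W_{\cdot0}$ and $Z$. For an event $E$ that depends on $W_{\cdot0}$ and on finitely many $Z^j_1$, the entropy inequality gives
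\begin{equation}\label{transfer}
\Pp(E)\log\frac1{\Pp_0(E)}\le\log8 .
\end{equation}

Put $\mu_j=\E\bar W_{j0}$, and suppose that the positive $\mu_j$ have an infinite sum; the negative ones are treated in the same way. Choose finite sets $A_n$ that move off to infinity, with $\mu_j>0$ on $A_n$ and $\sum_{j\in A_n}\mu_j\to\infty$. By \eqref{sq}, $\sum_{j\in A_n}(W_{j0}-\mu_j)Z^j_1$ tends to zero in probability under $\Pp_0$. By \eqref{transfer} it does so under $\Pp$. On the other hand,
\[
\sum_{j\in A_n}\mu_jZ^j_1\ge\sum_{j\in A_n}\mu_j\beta_j\to\infty
\]
in probability. So $Y_1^{0,A_n}\to\infty$ in probability, a contradiction. Together with \eqref{sq}, this proves (S).
\end{proof}

For symmetric weights, the absence of homogeneous solutions when \eqref{sq} fails does not depend on our convention for summing the input. In that case $|Y_1^{0,A_n}|\to\infty$ in $\Pp_0$-probability along every deterministic sequence $A_n\uparrow\Z^d$, and \eqref{transfer} carries this over to $\Pp$.

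\subsection{Strong solutions}\label{s23}
The coupling of Lemma \ref{stab} does not keep the weights of the two compared systems equal. So it does not show that the solution is a function of $(W,N)$. We now decide this question for power law weights. We use the maximum norm on $\Z^d$.
\begin{itemize}
\item \underline{Condition (P):} $W_{ji}=J(j-i)\,\xi_{ji}$, where $J(k)=\kappa|k|^{-\alpha}$ for $k\ne0$, $J(0)=0$, $\kappa,\alpha>0$, and the $\xi_{ji}$ are i.i.d., symmetric and of variance one.
\end{itemize}
By Theorem \ref{thm2} and Example 3, there is no solution when $\alpha\le d/2$. For $\alpha>d/2$ we consider the homogeneous solution and put
\[
e(t)=\inf_\Phi\ \Pp\big(Z^0|_{[0,t]}\ne\Phi(W,N)\big),
\]
where the infimum is over all measurable maps. This is the error of the best prediction of one spike train by an observer who knows all the weights and all the Poisson measures.

\begin{theorem}\label{thm3}
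Assume (R), (H) and (P), and consider the homogeneous solution.

(i) If $\alpha\ge d$, it is strong. More precisely, for every $t$,
\[
\lim_{\Lambda\uparrow\Z^d}\Pp\big(Z^{0,\Lambda}|_{[0,t]}\ne Z^0|_{[0,t]}\big)=0 .
\]

(ii) If $d/2<\alpha<d$ and $\phi'>0$ everywhere, it is not strong, however small $\kappa$ is. There are $c,C,t_0>0$ such that
\[
c\,t^{d/(d-\alpha)}\le e(t)\le C\,t^{d/(d-\alpha)}\qquad\text{for }0<t\le t_0 .
\]
\end{theorem}

\begin{proof}
\emph{The upper bounds.} Fix $T$. By a \emph{pair} we mean two finite networks $Z$ and $Z'$, on sets $\Lambda$ and $\Lambda'$, with the same $W$ and the same $N$. We allow finitely many neurons to be clamped, each to the same deterministic set in both networks. Let $D_j(t)$ be the indicator that the two spike trains of $j$ differ on $[0,t]$. For $n\ge0$ and $t\le T$ put
\[
\rho_n(t)=\sup\E[M_i^2D_i(t)],
\]
where the supremum is over all $i$ and all pairs with $\Lambda\cap\Lambda'\supset\{j:|j-i|\le n\}$. For $n<0$ put $\rho_n=\E M_0^2$. These functions are bounded, nondecreasing in $t$ and nonincreasing in $n$. Let $\rho=\lim_n\rho_n$.

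Take such a pair, with $i$ not clamped. A first disagreement at $i$ occurs when a mark falls between the two spiking probabilities. By the Mecke formula for $N^i$,
\[
\E[M_i^2D_i(t)]=\int_0^t\E\Big[(M_i+1)^2\,(1-D_i(s-))\,\big|\phi(X^i_{s-})-\phi(X'^i_{s-})\big|\Big]ds .
\]
When $D_i(s-)=0$, the pair coincides before time $s$ with a pair in which $i$ is clamped to a subset of its candidate times. The argument for \eqref{clamp} therefore bounds the integrand by $C\sup_z\E^z|X^i_{s-}-X'^i_{s-}|$.

Under $\E^z$ the weights $W_{\cdot i}$ are independent of the spike trains. Also $|Z^j_v-Z'^j_v|\le M_jD_j(s)$ for $v\le s$. So for $v\le s$ and any $R\ge0$,
\begin{align*}
\E^z|Y^i_v-Y'^i_v|&\le\E^z\Big(\sum_kJ(k)^2M_{i+k}^2D_{i+k}(s)\Big)^{1/2}\\
&\le\sum_{|k|\le R}J(k)\rho_{n-|k|}(s)+\Big(\sum_{|k|>R}J(k)^2\rho_{n-|k|}(s)\Big)^{1/2}.
\end{align*}
We insert this in \eqref{gron}, where the time $r$ is now deterministic, and let $n\to\infty$. Dominated convergence gives
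\begin{equation}\label{osgood}
\rho(t)\le C\int_0^t\omega(\rho(s))\,ds,\qquad
\omega(y)=\inf_{R\geq0}\Big\{y\sum_{|k|\le R}J(k)+\Big(y\sum_{|k|>R}J(k)^2\Big)^{1/2}\Big\}.
\end{equation}
Take $R=y^{-1/d}$. If $\alpha\ge d$, then $\omega(y)\le Cy\log(1/y)$ for small $y$, and Osgood's lemma gives $\rho=0$. If $d/2<\alpha<d$, then $\omega(y)\le Cy^{\alpha/d}$. Since $\rho$ is nondecreasing, \eqref{osgood} gives $\rho(t)\le Ct\rho(t)^{\alpha/d}$, that is, $\rho(t)\le Ct^{d/(d-\alpha)}$.

Now let $Z$ be the homogeneous solution. For fixed $\Lambda\supset\{|j|\le n\}$, the train $Z^{0,\Lambda}$ is a function of $(W,N)$. So \eqref{stable} gives
\[
e(t)\le\Pp\big(Z^0|_{[0,t]}\ne Z^{0,\Lambda}|_{[0,t]}\big)=\lim_{\Lambda'\uparrow\Z^d}\Pp\big(Z^{0,\Lambda'}|_{[0,t]}\ne Z^{0,\Lambda}|_{[0,t]}\big)\le\rho_n(t).
\]
This proves (i) and the upper bound in (ii).

\emph{Transmission of one disagreement.} From now on we are in case (ii). Let $B_k=\{i:|i|\le2^k\}$. We compare the finite networks $Z=Z^{B_n}$ and $Z'=Z^{B_{n-1}}$, with the same $W$ and $N$ and without clamping. We will show that a disagreement travels from the boundary to the origin in a time that does not grow with $n$.

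Let $\mathcal H_s$ be generated by the candidate times and the spike trains of both networks in $[0,s)$. Let $M_j(s)$ be the number of candidates of $j$ in $[0,s)$. For $s\le1$ we use two notions, both $\mathcal H_s$-measurable.
\begin{itemize}
\item Neuron $j$ is a \emph{carrier} at time $s$ if $M_j(s)=1$ and this candidate was a spike in exactly one of the two networks.
\item Neuron $i$ is \emph{available} at time $s$ if $M_i(s)=0$ and $\sum_jJ(j-i)^2M_j(s)^2\le1$.
\end{itemize}
An available neuron $i\in B_{n-1}$ becomes a carrier at rate $\lambda^i_s=|\phi(X^i_{s-})-\phi(X'^i_{s-})|$. We claim that, if $i\in B_{n-1}$ is available and $j$ is a carrier, then
\begin{equation}\label{rate}
\E[\lambda^i_s\mid\mathcal H_s]\ge cJ(j-i).
\end{equation}

Given the weights and the candidate times, the probability of the observed decisions is a product over the candidates. The factor of a candidate of neuron $k$ involves only $W_{\cdot k}$. Neuron $i$ has had no candidate, so $W_{\cdot i}$ keeps its original law given $\mathcal H_s$. Hence the left side of \eqref{rate} is $\E_i|\phi(X)-\phi(X')|$, where $X=X^i_{s-}$, $X'=X'^i_{s-}$ and the spike trains are held fixed.

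Suppose that $j$ has spiked in the first network; the other case is the same. Reversing the sign of $\xi_{ji}$ preserves the law of $W_{\cdot i}$ and leaves $X'$ unchanged. It turns $X$ into a variable $\hat X$, and \eqref{der} gives $|X-\hat X|\ge cJ(j-i)|\xi_{ji}|$. By the triangle inequality, for every $a>0$,
\begin{align*}
\E_i|\phi(X)-\phi(X')|&\ge\tfrac12\,\E_i|\phi(X)-\phi(\hat X)|\\
&\ge cJ(j-i)\,\min_{[-a,a]}\phi'\cdot\E_i\big[|\xi_{ji}|\,\1\{|X|\vee|\hat X|\le a\}\big].
\end{align*}
Since $i$ is available, $\E_i|Y^i_v|\le1$ for $v<s$. Comparing with zero input in \eqref{gron} gives $\E_i|X|=\E_i|\hat X|\le C$. We can therefore fix a constant $a$ such that the event $\{|X|\vee|\hat X|>a\}$ has probability at most $(\E|\xi_{ji}|)^2/4$. By the Cauchy--Schwarz inequality, the last expectation above is at least $\E|\xi_{ji}|/2$. This proves \eqref{rate}.

\emph{Descent through the scales.} Let $0\le k_0<n$ be an integer to be chosen. Put $\theta_{n+1}=0$. Let $\theta_n$ be the first time at which a neuron of $B_n\setminus B_{n-1}$ becomes a carrier, and call this neuron $j_n$. For $k=n-1,\dots,k_0$, let $\theta_k$ be the first time after $\theta_{k+1}$ at which a neuron of $B_k$ becomes a carrier, and call it $j_k$. We follow $j_k$ during $(\theta_k,\theta_{k-1}]$, and we follow $j_{k_0}$ at all times after $\theta_{k_0}$. Let $\zeta$ be the first time at which the neuron being followed has another candidate. Until then it remains a carrier. Candidates arrive at rate one, so $\Pp(\zeta\le t_0)\le t_0$.

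For $t_0\le1$, Markov's inequality shows that a neuron is unavailable at time $t_0$ with probability at most $Ct_0$. Wiener's maximal inequality \cite{Wi} states that a translation invariant random set $E\subset\Z^d$ satisfies
\[
\Pp\Big(\sup_k\frac{|E\cap B_k|}{|B_k|}>y\Big)\le\frac{C_d}{y}\,\Pp(0\in E).
\]
Let $\Omega_0$ be the event that $\zeta>t_0$ and that, at time $t_0$, the origin and at least four fifths of every $B_k$ are available. We fix $t_0$, independent of $n$ and $k_0$, so small that $\Pp(\Omega_0)\ge3/4$.

Let $\chi_s$ be the indicator that $s\le t_0\wedge\zeta$ and that at least four fifths of every $B_k$ are available at time $s$. It is $\mathcal H_s$-measurable. A neuron that is available at time $t_0$ is available at all earlier times, so on $\Omega_0$ we have $\chi_s=1$ for all $s\le t_0$.

Suppose that $\chi_s=1$ and $\theta_{k+1}<s\le\theta_k$. Then, given $\mathcal H_s$, the time $\theta_k$ occurs at rate at least $c2^{k(d-\alpha)}$. For $k<n$ this follows from \eqref{rate}, because each available neuron of $B_k$ is within distance $3\cdot2^k$ of the carrier $j_{k+1}$. For $k=n$, note that $|B_{n-1}|\le\frac35|B_n|$. So at least $|B_n|/5$ neurons of $B_n\setminus B_{n-1}$ are available. They are silent in $Z'$, and each becomes a carrier at rate at least $\delta$.

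Each $\theta_k$ occurs at most once, so the expected integral of its rate is at most one. Summing over $k$ and using $\alpha<d$, we obtain
\[
\E\int_0^{t_0}\chi_s\1\{s\le\theta_{k_0}\}\,ds\le C\sum_{k\ge k_0}2^{-k(d-\alpha)}=C_12^{-k_0(d-\alpha)} .
\]
For $t\le t_0$ this gives $\Pp(\Omega_0\cap\{\theta_{k_0}\ge t/2\})\le2C_12^{-k_0(d-\alpha)}/t$. Let $k_0$ be the least nonnegative integer for which the right side is at most $1/4$. Then $2^{k_0}\le Ct^{-1/(d-\alpha)}$.

With probability at least $1/2$, throughout $[t/2,t]$ the origin is available and $B_{k_0}$ contains a carrier. The probability that the origin becomes a carrier by time $t$ is the expected integral of its rate. By \eqref{rate}, for every $n>k_0$,
\begin{equation}\label{low}
\Pp\big(Z^{0,B_n}|_{[0,t]}\ne Z^{0,B_{n-1}}|_{[0,t]}\big)\ge c\,t\,2^{-k_0\alpha}\ge c\,t^{d/(d-\alpha)} .
\end{equation}

Finally, let $\Phi(W,N)$ be any prediction. On the event in \eqref{low}, it is wrong for at least one of the two finite networks. By \eqref{stable}, its error probability for each of them converges, as $n\to\infty$, to its error probability for the homogeneous solution. Hence $2e(t)\ge ct^{d/(d-\alpha)}$.
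\end{proof}

Part (ii) has the following consequence.

\begin{cor}
Under the assumptions of Theorem \ref{thm3}(ii), pathwise uniqueness fails for almost every choice of the weights. There are two homogeneous solutions $Z$ and $\tilde Z$, on one filtered space and with the same $W$ and $N$, such that almost surely
\[
\Pp\big(Z|_{[0,t]}\ne\tilde Z|_{[0,t]}\ \big|\ W\big)>0\qquad\text{for all }t>0 .
\]
\end{cor}

\begin{proof}
As in the argument of Yamada and Watanabe, take two copies of the homogeneous solution that are conditionally independent given $(W,N)$. The conditional law of $Z|_{[0,t]}$ given $(W,N)$ depends only on $W$ and $N|_{[0,t]}$. So $N$ is a Poisson measure for the joint filtration.

Given $(W,N)$, the train $Z^0|_{[0,t]}$ has finitely many possible values. Two independent samples agree with probability at most that of the most likely value. Thus the two copies differ on $[0,t]$ with probability at least $e(t)>0$. The conditional probability in the statement is a translation invariant function of the i.i.d.\ family $(\xi_{ji})$. It is therefore almost surely constant, and hence positive. It is also nondecreasing in $t$, so it suffices to consider rational $t$.
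\end{proof}

\begin{example}
Take $d=1$, $g(x)=x$, $\phi(x)=\frac12+\frac14\tanh x$, and $W_{ji}=\pm|i-j|^{-\alpha}$ with fair independent signs. Start all neurons at zero. For $\alpha=1$ every neuron violates the PUS, but the homogeneous solution is strong. For $\alpha=3/4$ the homogeneous solution is unique in law and is not strong, and $e(t)$ is of order $t^4$ for small $t$. For $\alpha=1/2$ there is no solution.
\end{example}

\end{document}
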